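# THE EXACT WORST-CASE RATE FOR STRONGLY η-MONOTONE VARIATIONAL INCLUSIONS WITH A GIVEN KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let η be a strongly monotone, Lipschitz continuous kernel with constants δ and τ, and let $M$ be maximal η-monotone. We study the inclusion $0\in Fu+Mu$, where $F$ is $\ell$-Lipschitz and $r$-strongly η-monotone, and put $\kappa=\tau\ell/r$. A method may be randomized, may use η and $M$ freely, and is charged only for evaluations of $F$. We prove that the optimal reduction of the mean square residual after $n$ evaluations is at most $(1-\kappa^{-2})^n$ for every kernel, with equality for a kernel on $\ell^2$ with $\tau/\delta=\kappa$. For each $p\in(1,2)$ we also construct one kernel on $\ell^2$ for which order $\kappa^p\log(1/\varepsilon)$ evaluations are necessary for all large κ. Its ratio τ/δ tends to 1 as $p\to1$. If $F$ is only η-monotone and Lipschitz and a solution exists, the residual rate $O(n^{-1/2})$ is attainable for every kernel, and no larger exponent is valid for all kernels.

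*Key words and phrases:* Variational inclusion, Maximal η-monotone mapping, Iterative algorithm, Optimal rate, Oracle complexity.

*2020 Mathematics Subject Classification.* 49J40; 47H05; 47J25; 68Q17.

## 1. INTRODUCTION

For a strongly monotone Lipschitz equation with condition number κ, the iteration of Zarantonello [16] contracts by the factor $\sqrt{1-\kappa^{-2}}$. It therefore needs about $\kappa^2$ steps to halve the error. This can be improved: order κ steps suffice [13], and without strong monotonicity the residual can be made $O(1/n)$ in $n$ steps [15]. Lower bounds are obtained from linear equations [2], [12].

In the theory of variational-like inequalities, the difference $u-v$ is replaced by a given kernel $\eta(u,v)$. Huang and Fang [10] introduced maximal η-monotone mappings and their resolvents. Jin [11] used them to obtain convergent and stable algorithms for mixed quasi-variational inequalities. His estimates are of Zarantonello's type and require inequalities among the constants of the data. The auxiliary principle gives other algorithms under structural assumptions on η; see [1], [9]. For recent work on other relaxations of monotonicity, see [4].

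These results leave two questions. How fast can an η-monotone problem be solved when η is only assumed strongly monotone and Lipschitz? Does the improvement from $\kappa^2$ to κ survive? We study them for the inclusion $0\in Fu+Mu$, with $F$ Lipschitz and strongly η-monotone, counting evaluations of $F$.

**(A)** For every kernel, the root mean square residual can be reduced at each step by any factor greater than $\sqrt{1-\kappa^{-2}}$, with no restriction on the constants (Theorem 4.1).

**(B)** This factor is exactly optimal, for every number of steps, for a kernel with $\tau/\delta=\kappa$. This holds even for randomized methods that know the kernel completely (Theorem 4.4).

**(C)** For every $p\in(1,2)$, a single kernel forces order $\kappa^p$ evaluations for all large κ. Some exponent $p>1$ occurs with τ/δ arbitrarily close to 1 (Theorem 4.6).

Thus 2 is the best exponent valid for all kernels, and the classical exponent 1 can be lost under an arbitrarily small change of the classical kernel. Theorem 4.2 and Corollary 4.7 give the corresponding results without strong monotonicity.

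The difficulty in (B) and (C) is that all the hard problems must be η-monotone for the same, known η. Their whole convex hull is then η-monotone, so the usual device of hiding a linear problem by an arbitrary rotation is unavailable. We hide it along a branch of a tree and estimate the resulting convex hull.

Several ingredients have earlier sources. For gradients and $M=0$, the step in Algorithm 3.1 is the invex gradient step of Barik, Sra and Honorio [3]. Lemma 3.2 uses a minimax argument of the type of Fan [6]. Revealing one hidden coordinate per evaluation is a standard idea [5], [12], [14]. The operator used for (B) is a unitary Hessenberg operator with constant parameters; see [7]. The closest analogue of (B) that we know is [8], where the same factor is shown to be optimal for a different class, whose conditions compare each point only with a solution.

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space. We identify a multivalued mapping with its graph.

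**Definition 2.1.** A *kernel* with constants $0<\delta\le\tau$ is a mapping $\eta:H\times H\to H$ such that
$$\langle\eta(u,v),u-v\rangle\ge\delta\|u-v\|^2,\qquad \|\eta(u,v)\|\le\tau\|u-v\|\qquad(u,v\in H).$$

**Definition 2.2.** A mapping $M:H\to2^H$ is *η-monotone* if $\langle m-m',\eta(u,v)\rangle\ge0$ for all $(u,m),(v,m')\in M$. It is *maximal η-monotone* if, in addition, $(I+\rho M)(H)=H$ for all $\rho>0$.

For $r>0$, let $\mathcal F(r,\ell)$ be the class of $\ell$-Lipschitz mappings $F:H\to H$ satisfying
$$\langle Fu-Fv,\eta(u,v)\rangle\ge r\|u-v\|^2\qquad(u,v\in H).$$
Its *condition number* is $\kappa=\tau\ell/r$.

Given a maximal η-monotone $M$ and $F\in\mathcal F(r,\ell)$, we consider the problem of finding $u\in H$ such that
$$0\in Fu+Mu.\tag{2.1}$$
The *residual* of a pair $(u,m)\in M$ is $Fu+m$. We note three related problems.

(I) If $F=N(S\,\cdot,T\,\cdot)$, then (2.1) is problem (2.3) of [11] with $g=I$ and $M$ independent of its second argument. The monotonicity assumption on $N$ in [11] is classical, whereas ours is relative to η.

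(II) If $M$ is the η-subdifferential of a function φ, then (2.1) is the variational-like inequality $\langle Fu,\eta(v,u)\rangle\ge\varphi(u)-\varphi(v)$ for all $v$.

(III) If $M=0$, then (2.1) is the equation $Fu=0$. Our lower bounds already hold in this case.

**Definition 2.3.** A *method* knows $\eta,M,r,\ell$ and a starting pair $(u_0,m_0)\in M$. It chooses $(u_{k+1},m_{k+1})\in M$ as an arbitrary function of $Fu_0,\dots,Fu_k$ and a random seed, subject only to measurability in the seed. For $M=0$ and $u_0=0$, put
$$\mathcal E_n(\eta,\kappa)=\inf_{\text{methods}}\ \sup_{F\in\mathcal F(r,\ell),\ F0\ne0}\frac{\mathbb E\|Fu_n\|^2}{\|F0\|^2}.$$

By scaling, this depends on $r,\ell$ only through κ, and it is nondecreasing in κ.

**Lemma 2.1.** *If $M$ is maximal η-monotone and $F\in\mathcal F(r,\ell)$, then $(F+M)^{-1}$ is everywhere defined, single-valued and $(\tau/r)$-Lipschitz.*

*Proof.* Pairing the difference of two values with η gives the Lipschitz estimate. Let $F_t=(1-t)I+tF$ for $0\le t\le1$. In the same way, $(F_t+M)^{-1}$ is Lipschitz on its domain with constant $L=\tau/\min(\delta,r)$.

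Suppose that $F_t+M$ is onto and $|t'-t|(1+\ell)L<1$. Then
$$u\mapsto(F_t+M)^{-1}\big(y-(t'-t)(Fu-u)\big)$$
is a contraction for every $y$, so $F_{t'}+M$ is onto. Finitely many such steps lead from $t=0$ to $t=1$. □

We also use the linear form of this *method of continuity*: if a segment of bounded operators on a Banach space is uniformly bounded below and contains an invertible operator, then all its members are invertible.

**Lemma 2.2.** *Let $\eta_i$ be countably many kernels on spaces $H_i$, all with constants δ and 1. Their componentwise sum η on $\bigoplus H_i$ is a kernel with the same constants, and*
$$\mathcal E_n(\eta,\kappa)\ge\sup_i\mathcal E_n(\eta_i,\kappa)\qquad(\kappa\ge1/\delta).$$

*Proof.* The first assertion follows by summation. Extend a member of $\mathcal F(r,\ell)$ on $H_i$ by $\ell I$ on the other summands. It remains in $\mathcal F(r,\ell)$, because $\delta\ell\ge r$. A method for the extended mappings can be simulated on $H_i$, and discarding the other components does not increase the residual. □

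## 3. ITERATIVE ALGORITHMS

The first algorithm uses the kernel in place of the displacement $u_{n+1}-u_n$.

**Algorithm 3.1.** Let $\rho=r/\ell^2$. Given $(u_n,m_n)\in M$, find $(u_{n+1},m_{n+1})\in M$ such that
$$\eta(u_{n+1},u_n)+\rho(Fu_n+m_{n+1})=\rho e_n,\tag{3.1}$$
where $e_n$ allows for inexact computation.

**Lemma 3.1.** *If $\dim H<\infty$ and η is continuous in its first argument, then (3.1) is solvable with $e_n=0$.*

*Proof.* The resolvent $J=(I+\rho M)^{-1}$ is continuous by Lemma 2.1. Put
$$T_t(u)=J\big(u_n+t(u-u_n-\eta(u,u_n))-\rho Fu_n\big),\qquad0\le t\le1.$$
A fixed point satisfies $(1-t)(u-u_n)+t\eta(u,u_n)+\rho(Fu_n+m)=0$ for some $m\in Mu$. Pairing with $\eta(u,u_n)$ gives
$$\min(\delta,\delta^2)\|u-u_n\|\le\rho\tau\|Fu_n+m_n\|.$$
Since $T_0$ is constant, homotopy invariance of the Brouwer degree gives a fixed point of $T_1$. □

For a general kernel, (3.1) need not be solvable. A random step can replace it.

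**Lemma 3.2.** *Let $q>1-\kappa^{-2}$, $(u,m)\in M$ and $f\in H$. There is a random pair $(v,m')\in M$, taking finitely many values, such that*
$$\mathbb E\|Fv+m'\|^2\le q\|f\|^2$$
*for every $F\in\mathcal F(r,\ell)$ with $Fu+m=f$.*

*Proof.* We may assume that $f\neq0$ and that $\mathcal K=\{G\in\mathcal F(r,\ell):Gu=0\}$ is nonempty. This set is convex. By Tychonoff's theorem it is compact for pointwise weak convergence. For $w=(v,m')\in M$, put $g=f+m'-m$ and
$$\Phi_w(G)=\|g\|^2+2\langle g,Gv\rangle+\ell^2\|v-u\|^2.$$
This is a continuous affine function on $\mathcal K$, and $\|Fv+m'\|^2\le\Phi_w(F-Fu)$.

Fix $G\in\mathcal K$ and put $\epsilon=\kappa^{-2}$. By Lemma 2.1 there is $w=(v,m')\in M$ with
$$Gv+m'=m-\epsilon f,\qquad \|v-u\|\le(\tau/r)\epsilon\|f\|.$$
Since $g+Gv=(1-\epsilon)f$ and $\|Gv\|\ge(r/\tau)\|v-u\|$, we obtain
$$\Phi_w(G)=\|g+Gv\|^2-\|Gv\|^2+\ell^2\|v-u\|^2\le\big[(1-\epsilon)^2+(\kappa^2-1)\epsilon^2\big]\|f\|^2.$$
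The last bracket equals $1-\kappa^{-2}$, which is less than $q$.

By compactness, there are $w_1,\dots,w_k$ with $\min_i\Phi_{w_i}<q\|f\|^2$ throughout $\mathcal K$. The image of $\mathcal K$ under $(\Phi_{w_i})_i$ is a compact convex set disjoint from $[q\|f\|^2,\infty)^k$. Separation gives a probability vector λ with $\sum_i\lambda_i\Phi_{w_i}\le q\|f\|^2$ on $\mathcal K$. Choose $w_i$ with probability $\lambda_i$. □

**Algorithm 3.2.** Fix $q\in(1-\kappa^{-2},1)$. Given $(u_n,m_n)\in M$, evaluate $f_n=Fu_n+m_n$ and draw $(u_{n+1},m_{n+1})$ from the distribution given by Lemma 3.2.

This distribution depends on $F$ only through $Fu_n$. We make no claim about the cost of computing it.

## 4. MAIN RESULTS

We first prove the upper bounds.

**Theorem 4.1.** *Let η be any kernel, $M$ be maximal η-monotone, and $F\in\mathcal F(r,\ell)$. Write $f_n=Fu_n+m_n$.*

*(I) Problem (2.1) has a unique solution $u^*$, and $\|u_n-u^*\|\le(\tau/r)\|f_n\|$.*

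*(II) Every sequence satisfying (3.1) obeys*
$$\|f_{n+1}\|\le\sqrt{1-\kappa^{-2}}\,\|f_n\|+2\|e_n\|.$$
*In particular, $e_n\to0$ implies $u_n\to u^*$.*

*(III) Algorithm 3.2 gives $\mathbb E\|f_n\|^2\le q^n\|f_0\|^2$. Consequently,*
$$\mathcal E_n(\eta,\kappa)\le(1-\kappa^{-2})^n.$$

*Proof.* Conclusions (I) and (III) follow from Lemmas 2.1 and 3.2.

For (II), put $g=Fu_n+m_{n+1}-e_n$, so that $\eta(u_{n+1},u_n)=-\rho g$. The η-monotonicity of $M$ gives $\langle g-(f_n-e_n),g\rangle\le0$, and hence $\|g\|\le\|f_n-e_n\|$. Also,
$$\langle Fu_{n+1}-Fu_n,g\rangle\le-\ell^2\|u_{n+1}-u_n\|^2,\qquad \|u_{n+1}-u_n\|\ge\rho\|g\|/\tau.$$
Therefore
$$\|f_{n+1}-e_n\|^2=\|g+Fu_{n+1}-Fu_n\|^2\le\|g\|^2-\ell^2\|u_{n+1}-u_n\|^2\le(1-\kappa^{-2})\|g\|^2,$$
which proves (II). □

**Theorem 4.2.** *Let η be any kernel, $M$ be maximal η-monotone, and $F$ be η-monotone and $\ell$-Lipschitz. Suppose that (2.1) has a solution $u^*$, and put $D=\|u_0-u^*\|+\|f_0\|/\ell$. There is a method, not requiring $D$, which with at most $n\ge1$ evaluations returns $(u,m)\in M$ such that*
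$$\big(\mathbb E\|Fu+m\|^2\big)^{1/2}\le C\ell D/\sqrt n,$$
*where $C$ depends only on τ/δ.*

*Proof.* Write $[X]=(\mathbb E\|X\|^2)^{1/2}$ and $\Lambda=\tau/\delta$. Put $s_j=2^{-j}\ell$ and $F_j=F+s_j(I-u_0)$. Then $F_j\in\mathcal F(\delta s_j,2\ell)$, with condition number $\kappa_j=2^{j+1}\Lambda$.

We maintain $[F_ju+m]\le s_jD$ at the end of stage $j$. The starting pair satisfies this for $j=0$. Lemma 2.1 gives
$$s_j\|u-u^*\|\le\Lambda(\|F_ju+m\|+s_jD).$$
Thus $[u-u_0]\le3\Lambda D$, and so
$$[Fu+m]\le4\Lambda s_jD,\qquad [F_{j+1}u+m]\le5\Lambda s_{j+1}D.$$
Applying $\lceil4\kappa_{j+1}^2\log(5\Lambda)\rceil$ steps of Algorithm 3.2 to $F_{j+1}$, with $q=1-\kappa_{j+1}^{-2}/2$, completes stage $j+1$. The first $j$ stages use $O_\Lambda(4^j)$ evaluations. Return the pair from the last completed stage. □

We now turn to the lower bounds. For integers $n,b\ge1$, let $\mathcal T=\mathcal T(n,b)$ be the following tree, with levels $k\le n+1$. There is one vertex at each level $k\le1$, and these vertices form the *trunk*. Each vertex at levels $1,\dots,n$ has $b$ children. The *path* of a vertex $e$ consists of $e$ and its ancestors. If $e$ has level $k$, we identify its path with $\{j\in\mathbb Z:j\le k\}$.

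Let $a(z)=\sum_{i\ge-1}a_iz^i$ have real, absolutely summable coefficients, and let $\gamma\ge0$. For a vertex $e$ at level $k\ge1$, define an operator $A_e$ on $\ell^2(\mathcal T)$ as follows. On the path of $e$, it is the Toeplitz section
$$(A_ex)_j=\sum_{-1\le i\le k-j}a_ix_{j+i}.$$
On all other coordinates, it is multiplication by γ. Let $\mathcal C$ be the convex hull of these finitely many operators.

**Lemma 4.3.** *Suppose that $|a|\le\ell$ on the unit circle, $\gamma\le\ell$, and $a(\zeta)=0$ for some $\zeta\in(0,1)$. Suppose also that there are $r>0$ and $\delta\in(0,1]$ such that, for every such tree,*
$$\|(X+sI)x\|\ge(r+\delta s)\|x\|\qquad(X\in\mathcal C,\ s\ge0).\tag{4.1}$$
*Then for every $n\ge1$ and $\varepsilon\in(0,1)$ there are a tree and a kernel η on $\ell^2(\mathcal T)$, with constants δ and 1, such that*
$$\mathcal E_n\big(\eta,(1+\varepsilon)\ell/r\big)\ge(1-\varepsilon)\zeta^{2n}.$$
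*Moreover, $\eta(u,v)=\xi(u-v)$, where ξ is continuous and odd.*

*Proof.* We use $\mathcal T(n,b)$. A small number $\theta>0$, and then a large $b$, will be chosen at the end.

*The kernel.* For $x\ne0$, let $y(x)$ be the point of least norm in the convex hull of $x/\delta$ and the vectors $A_ex/r$. By (4.1), $\|y(x)\|\ge\|x\|$. Put
$$\xi(x)=\|x\|\,y(x)/\|y(x)\|,\qquad\xi(0)=0.$$
This mapping is continuous and odd, and it preserves norms. Every point $y'$ of the hull satisfies $\langle y',y(x)\rangle\ge\|y(x)\|^2$. Hence
$$\langle x,\xi(x)\rangle\ge\delta\|x\|^2,\qquad\langle Xx,\xi(x)\rangle\ge r\|x\|^2\quad(X\in\mathcal C).\tag{4.2}$$

*The mappings.* Choose a nondecreasing $C^1$ function χ with $t\chi'(t)\le\theta$, equal to 0 on $[0,\theta_0]$ and to 1 on $[\theta,\infty)$. Such a function exists with $\theta_0\in(0,\theta)$ depending only on θ.

Let $P_e$ be the projection onto the coordinates at $e$ and its descendants. For a leaf ω, let $\omega_k$ be the vertex of its path at level $k$. For $1\le k\le n$ and $u\neq0$, put
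$$D_k=A_{\omega_{k+1}}-A_{\omega_k},\qquad\chi_k(u)=\chi\big(\|P_{\omega_k}u\|/\|u\|\big),$$
$$X_\omega(u)=A_{\omega_1}+\sum_{k=1}^n\chi_k(u)D_k.$$
Since $1\ge\chi_1\ge\dots\ge\chi_n\ge0$, we have $X_\omega(u)\in\mathcal C$. Let $f$ be the unit vector supported on the trunk whose entries are a positive multiple of $\zeta^{-j}$. Define
$$F_\omega u=X_\omega(u)u-f,\qquad F_\omega0=-f.$$

The vector $D_ku$ depends only on the coordinates at $\omega_k$ and $\omega_{k+1}$, so $\|D_ku\|\le2\ell\|P_{\omega_k}u\|$. Also $\|P_{\omega_k}u\|\,\|\nabla\chi_k(u)\|\le2\theta$. For $u\ne0$, it follows that
$$\|F_\omega'(u)-X_\omega(u)\|\le4n\ell\theta,\qquad\|F_\omega u-(A_\omega u-f)\|\le2n\ell\theta\|u\|.\tag{4.3}$$
The mapping $F_\omega$ is continuous at 0. Integrating along segments and using (4.2), we obtain
$$F_\omega\in\mathcal F(r-4n\ell\theta,\ \ell+4n\ell\theta).$$
For small θ, the condition number is at most $(1+\varepsilon)\ell/r$.

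*The information gained.* Fix the seed of a method and choose ω uniformly. Call step $k\in\{1,\dots,n\}$ *lucky* if
$$\|P_{\omega_{k+1}}u_k\|>\theta_0\|u_k\|.$$
If step $k$ is not lucky, the terms of $F_\omega u_k$ with index greater than $k$ vanish. Thus $F_\omega u_k$ is determined by $u_k$ and $\omega_{k+1}$.

By induction, as long as no earlier step is lucky, $u_k$ agrees with a fixed function of $\omega_k$. For a fixed vector $u$, at most $\theta_0^{-2}$ children $e$ of $\omega_k$ satisfy $\|P_eu\|>\theta_0\|u\|$. Hence the probability that some step is lucky is at most $n/(b\theta_0^2)$.

*The residual.* Let $v$ have entries $\zeta^{-j}$ on the path of ω and vanish elsewhere. Since $a(\zeta)=0$, the vector $A_\omega^*v$ is supported at the leaf ω. Moreover, $\langle f,v\rangle=\zeta^n\|v\|$. If step $n$ is not lucky, pairing with $v$ and using (4.3) gives
$$\|F_\omega u_n\|\ge\zeta^n-3n\ell\theta\|u_n\|.$$
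By (4.1), $r\|u_n\|\le\|F_\omega u_n\|+1$. With $\theta'=3n\ell\theta/r$, we conclude that
$$\|F_\omega u_n\|\ge\frac{\zeta^n-\theta'}{1+\theta'}.$$

Choose θ small and then $b$ large. For every seed, the average of $\|F_\omega u_n\|^2$ over ω is then at least $(1-\varepsilon)\zeta^{2n}$. Averaging over the seed completes the proof. □

To check (4.1), we regard a convex combination of the $A_e$ as a random choice of path. We write $\pi_e$ for the probability that the chosen path contains $e$. The sum of these numbers over the children of $e$ is at most $\pi_e$.

**Theorem 4.4.** *For every $\kappa>1$ there is a continuous, skew, translation invariant kernel η on $\ell^2$, with constants $\delta=1/\kappa$ and $\tau=1$, such that*
$$\mathcal E_n(\eta,\kappa)=(1-\kappa^{-2})^n\qquad\text{for every }n\ge1.$$

*Proof.* Let $c\in(0,1)$ and $t=\sqrt{1-c^2}$. Take $\gamma=1$ and
$$a(z)=\frac{1-t/z}{1-tz}=-\frac tz+c^2\sum_{i\ge0}t^iz^i.$$
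Then $|a|=1$ on the unit circle and $a(t)=0$. We claim that
$$\|X^*v\|\ge c\|v\|\qquad\text{for every }X\in\operatorname{conv}(\mathcal C\cup\{I\}).\tag{4.4}$$
Here $I$ corresponds to the empty path.

Write $e^-$ for the parent of $e$, and let $e'$ range over its children. Define $w\in\ell^2(\mathcal T)$ and the numbers $m_e$ by
$$w_e-tw_{e^-}=v_{e^-}-tv_e,\qquad m_e=\sum_{e'}\pi_{e'}v_{e'}.\tag{4.5}$$
Along each path, $v_k+tw_k=c^2\sum_{i\ge0}t^iv_{k-i}$. Therefore
$$(X^*v)_e=v_e+t(\pi_ew_e-m_e).$$
Multiplying the recursion in (4.5) by $\pi_ev_e$ and summing gives
$$\sum_ev_e(\pi_ew_e-m_e)=t\sum_e(w_em_e-\pi_ev_e^2).$$
Put $\bar v_e=m_e/\pi_e$, with $\bar v_e=0$ if $\pi_e=0$. Then
$$\begin{aligned}\frac{\|X^*v\|^2-c^2\|v\|^2}{t^2}&=\sum_e\Big[(1-2\pi_e)v_e^2+2w_em_e+(\pi_ew_e-m_e)^2\Big]\\&=\sum_e\Big[\big(\pi_ew_e+(1-\pi_e)\bar v_e\big)^2+(2\pi_e-1)(\bar v_e^2-v_e^2)\Big].\end{aligned}$$
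Every vertex has exactly one parent. Thus (4.4) follows if, for each $e$,
$$\sum_{e'}(2\pi_{e'}-1)v_{e'}^2\le(2\pi_e-1)\bar v_e^2.\tag{4.6}$$

If $\pi_e\le1/2$, this follows from $\bar v_e^2\le\sum_{e'}v_{e'}^2$ and $\pi_{e'}\le\pi_e$.

Suppose that $\pi_e>1/2$. Index the children by $i$ and put $\lambda_i=\pi_i/\pi_e$. By adding an index with value $v_i=0$, we may assume that $\sum\lambda_i=1$. Then
$$\sum_i\lambda_iv_i^2-\bar v_e^2=\sum_{i<j}\lambda_i\lambda_j(v_i-v_j)^2\le\sum_{i<j}(\lambda_jv_i^2+\lambda_iv_j^2)=\sum_i(1-\lambda_i)v_i^2,$$
by the Cauchy–Schwarz inequality and $\lambda_i+\lambda_j\le1$. Hence $\sum_i(2\lambda_i-1)v_i^2\le\bar v_e^2$. Since
$$2\pi_e\lambda_i-1\le(2\pi_e-1)(2\lambda_i-1),$$
inequality (4.6) follows. This proves (4.4).

The method of continuity, applied to the segment from $I$ to $X^*$, shows that $X$ is invertible with $\|X^{-1}\|\le1/c$. Applying this to $(X+sI)/(1+s)$ gives (4.1) with $r=\delta=c$.

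Now use Lemma 4.3, with $\ell=1$ and $\zeta=t$, for all $n$ and all rational $c,\varepsilon\in(0,1)$ with $(1+\varepsilon)/c\le\kappa$. Let η be the sum of the resulting kernels. Its space is separable, and it inherits continuity, skewness and translation invariance. Lemma 2.2 gives
$$\mathcal E_n(\eta,\kappa)\ge\sup_{c,\varepsilon}(1-\varepsilon)(1-c^2)^n=(1-\kappa^{-2})^n.$$
The reverse inequality is Theorem 4.1(III). □

The kernel in Theorem 4.4 depends on κ. To obtain one kernel for all κ, we use a fractional difference operator.

Let $1/2<\alpha<1$ and $\beta=1-\alpha$. We consider sequences supported on a half-line $\{j\le N\}$ and write $(Bx)_j=x_{j+1}$. Let $T$ be the Toeplitz section on this half-line with symbol
$$a(z)=-z^{-1}(1-z)^\alpha.\tag{4.7}$$
Here $a_{-1}=-1$, and the remaining coefficients are positive with sum 1. We write $\|\cdot\|_{p\to q}$ for the operator norm from $\ell^p$ to $\ell^q$.

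**Lemma 4.5.** *Let $d=(d_j)$ be bounded and nondecreasing, with $d_j\ge s>0$, and put $h=\lceil s^{-1/\alpha}\rceil$. Then $T+d$ is invertible on $\ell^1$ and $\ell^2$. Its inverse $Z$ satisfies*
$$\|Z\|_{1\to\infty}\le C,\quad\|Z\|_{1\to2}\le Ch^{\alpha-1/2},\quad\|Z\|_{2\to\infty}\le Ch^{1/2},\quad\|Z\|_{2\to2}\le\Lambda_\alpha/s.$$
*The constants $C$ and $\Lambda_\alpha\ge1$ depend only on α, and $\Lambda_\alpha\to1$ as $\alpha\to1$.*

*Proof.* All constants $C$ below remain bounded as $\alpha\to1$. We prove the estimates for finitely supported $x$, with $f=(T+d)x$.

Let $(1-z)^{-\alpha}=\sum\psi_iz^i$. The ratios $\psi_{i+1}/\psi_i=(i+\alpha)/(i+1)$ are increasing and less than 1, and $0<\psi_i\le(i+1)^{-\beta}$. Put $g=(I-B)^\alpha x$. Then
$$x_j=\sum_{l\ge j}\psi_{l-j}g_l,\qquad g_{j-1}=d_jx_j-f_j,\qquad\sum_jg_j=0.\tag{4.8}$$

*Step 1: $\|g\|_1\le C\|f\|_1$.*

First consider (4.8) as a finite system in $g_0,\dots,g_N$, with its first two relations imposed for $1\le j\le N$. If $f=0$, all $g_j$ have the sign of $g_N$, so they vanish. The system is therefore uniquely solvable. By linearity, it suffices to treat $f_j=\mathbf 1_{j=k}$.

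The condition $\sum g_j=0$ forces $g_N>0$. Hence $g_j,x_j>0$ for $j\ge k$. The same condition forces $g_{k-1}<0$, and clearly $g_{k-1}>-1$.

We claim that $x_j\le0$ for $1\le j<k$. Otherwise, take the largest such $j$ with $x_j>0$. Then $g_l\le0$ for $j\le l<k$. For every positive nondecreasing sequence λ, it follows that
$$\sum_{l\ge j}\lambda_l\psi_{l-j}g_l\ge\lambda_kx_j>0.$$
Taking $\lambda_l=\psi_{l-i}/\psi_{l-j}$ and using downward induction gives $x_i>0$ and $g_{i-1}>0$ for $1\le i\le j$. Taking $\lambda_l=1/\psi_{l-j}$ gives $\sum_{l\ge j}g_l>0$. Together these contradict $\sum g_l=0$, and the claim follows.

Put $y_j=\sum_{l\ge j}g_l$ for $1\le j\le N$, and $y_j=0$ otherwise. Then $y\ge0$ and $\|g\|_1=2y_k$. Extend $x$ to $\mathbb Z$ by $x=(I-B)^\beta y$. Since $(d_j-d_k)x_j\ge0$ for $1\le j\le N$, and $x_j\le0$ for $j\le0$, we have
$$y_j-y_{j-1}+d_kx_j\le\mathbf 1_{j=k}\qquad(j\in\mathbb Z).$$
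Choose $\sigma\in(0,1)$ with $d_k\sigma=2(1-\sigma)^\alpha$. Multiplying by $\sigma^{k-j}$ and summing gives
$$(1-\sigma)\sum_j\sigma^{k-j}y_j\le\sigma.\tag{4.9}$$

Let $m=\lfloor(4d_k)^{-1/\alpha}\rfloor$, so that $d_k\sum_{i<m}\psi_i\le1/2$. For $1\le j<k$,
$$|g_{j-1}|\le d_k\sum_{l=j}^{k-1}\psi_{l-j}|g_l|.$$
Consequently, the sum $S$ of $|g_j|$ over $\max(0,k-m-1)\le j<k$ satisfies $S\le1+S/2$. Thus $y_{k-i}\ge y_k-2$ for $0\le i\le m$, and (4.9) gives
$$(y_k-2)(1-\sigma^{m+1})\le1.$$
Finally,
$$(m+1)(1-\sigma)\ge\max\{1-\sigma,(\sigma/8)^{1/\alpha}\}\ge1/256.$$
Hence $y_k$ is bounded by an absolute constant.

For the half-line, apply this estimate on $\{N_0,\dots,N\}$, replacing $g_{N_0}$ by $\sum_{j\le N_0}g_j$. This changes only $f_{N_0+1}$, by an amount tending to zero as $N_0\to-\infty$. Step 1 follows.

*Step 2: estimates in terms of $\|f\|_1$.*

Since ψ is decreasing, the coefficients of $(1-z^m)(1-z)^{-\alpha}$ have squared $\ell^2$ norm at most $2\sum_{i<m}\psi_i^2\le Cm^{2\alpha-1}$. Thus (4.8) and Step 1 give
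$$\|x\|_\infty+s\|x\|_1\le C\|f\|_1,\qquad\|x-B^mx\|_2\le Cm^{\alpha-1/2}\|f\|_1.\tag{4.10}$$
The average of $B^mx$ over $0\le m<h$ has $\ell^2$ norm at most $h^{-1/2}\|x\|_1$. Hence also
$$\|x\|_2\le Ch^{\alpha-1/2}\|f\|_1.\tag{4.11}$$

*Step 3: localization.*

Let $L=Kh$, where $K$ is a positive integer. Let $(\phi_i)$ be the piecewise linear partition of unity with nodes $L\mathbb Z$, and put
$$Q^2=\sum_i\|(T+d)(\phi_ix)\|_1^2.$$
Apply (4.10) and (4.11) to each $\phi_ix$. Every index lies in at most two of their supports, and in at most four supports of the sequences $(I-B^m)(\phi_ix)$. Therefore
$$\|x\|_\infty\le CQ,\qquad\|x\|_2\le Ch^{\alpha-1/2}Q,\qquad\|x-B^mx\|_2\le Cm^{\alpha-1/2}Q.\tag{4.12}$$

We have $\|T(\phi_ix)-\phi_iTx\|_1\le\sum_k\Gamma_{ik}|x_k|$, where
$$\Gamma_{ik}=\sum_j|a_{k-j}|\,|\phi_i(j)-\phi_i(k)|.$$
The binomial coefficients satisfy
$$\sum_m|a_m|\min(|m|,L)=\prod_{j=1}^L(1+\beta/j)\le2L^\beta.$$
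It follows that $\sum_k\Gamma_{ik}\le4L^\beta$ and $\sum_i\Gamma_{ik}\le4L^{\beta-1}$. Schur's test and the Cauchy–Schwarz inequality now give
$$Q\le L^{1/2}\|f\|_2+4L^{1/2-\alpha}\|x\|_2\le L^{1/2}\|f\|_2+CK^{1/2-\alpha}Q.$$
Since $\alpha>1/2$, we can choose $K$ to absorb the last term. Thus
$$Q\le Ch^{1/2}\|f\|_2.\tag{4.13}$$

By density, these estimates extend to $\ell^1$ and $\ell^2$, respectively. They remain valid, with the same $s$, when a nonnegative constant is added to $d$. The method of continuity therefore gives invertibility and the first three bounds.

For $s\le4$, (4.12) and (4.13) give $\|Z\|_{2\to2}\le Ch^\alpha\le C/s$. For $s\ge4$, the same bound follows from $\|T\|\le2$. Thus $\Lambda_\alpha$ is finite.

*Step 4: the limit $\alpha\to1$.*

Put $\vartheta=1-1/h$ and $w=h^{-\beta}(I-\vartheta B)^{-\beta}x$. This is an average of the shifts $B^mx$ with respect to a probability distribution whose mean is at most $\beta h$. Hence $\|w\|_2\le\|x\|_2$. By (4.12), (4.13) and Jensen's inequality,
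$$s\|x-w\|_2\le C\beta^{\alpha-1/2}\|f\|_2.$$
Here we used $sh^\alpha\le2$ when $s\le1$; when $s\ge1$, we have $w=x$.

We can write $x=h^\beta(w-\sum_{i\ge1}\nu_iB^iw)$ with $\nu_i\ge0$ and $\sum\nu_i\le1$. Since $d-s$ is nonnegative and nondecreasing,
$$\langle(d-s)B^iw,w\rangle\le\langle(d-s)w,w\rangle.$$
Thus $\langle(d-s)x,w\rangle\ge0$.

Let $T_\vartheta$ have symbol $(1-1/z)(1-\vartheta z)^{-\beta}$. Then
$$\langle T_\vartheta x,w\rangle=h^\beta\langle(I-B^{-1})w,w\rangle\ge0.$$
For $|z|=1$ and $0\le t<1$, we have $|1-z|\le2|1-tz|$. Differentiating the symbol in ϑ therefore gives
$$\|T-T_\vartheta\|\le2\beta\int_\vartheta^1(1-t)^{-\beta}dt\le4\beta s.$$
Pairing $(T+d)x=f$ with $w$, we obtain
$$(1-4\beta)s\|x\|_2\le(1+C\beta^{\alpha-1/2})\|f\|_2.$$
Thus $\Lambda_\alpha$ can be chosen to tend to 1. □

**Theorem 4.6.** *Let $1<p<2$ and $\Lambda>\Lambda_{1/p}$. There are a continuous, skew, translation invariant kernel η on $\ell^2$ with $\tau/\delta=\Lambda$, and constants $C,\kappa_0$, such that*
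$$\mathcal E_n(\eta,\kappa)\ge(1-C\kappa^{-p})^n\qquad(n\ge1,\ \kappa\ge\kappa_0).$$
*In particular, for every $\Lambda>1$ such a kernel exists with some $p>1$.*

*Proof.* Put $\alpha=1/p$ and use the symbol (4.7). We first show that, for a sufficiently large γ independent of the tree,
$$s\|u\|_2\le\Lambda\|(X+sI)u\|_2\qquad(X\in\mathcal C,\ s>0).\tag{4.14}$$

Write $X=Y+\gamma\operatorname{diag}(1-\pi_e)$. The operator $Y$ has norm at most 2 on both $\ell^1$ and $\ell^2$. Its only possibly nonzero entries are $Y_{e,e^-}=-\pi_e$ and $Y_{e,e'}=a_i\pi_{e'}$, where $e'$ is a descendant $i\ge0$ levels below $e$.

Since $\langle Xu,u\rangle\ge-2\|u\|_2^2$, inequality (4.14) holds for $s\ge s_1=2\Lambda/(\Lambda-1)$. Suppose now that $s\le s_1$. Take a small $\epsilon\in(0,1/2)$ and choose γ with $\gamma\epsilon-2\ge1/\epsilon$.

The vertices with $\pi_e\ge1-\epsilon$ form a path containing the trunk. Split $u=(u',u'')$ and $f=(X+sI)u=(f',f'')$ according to this path and its complement. The block of $X+sI$ on the complement has an inverse $R$ of norm at most ε on $\ell^1$ and $\ell^2$. Thus
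$$u''=R(f''-Y_{21}u').$$
A random path leaves the distinguished path at most once, so $\|Y_{21}u'\|_1\le\|u'\|_\infty$.

On the distinguished path, put
$$x_j=\pi_ju_j',\qquad d_j=\frac{s+\gamma(1-\pi_j)}{\pi_j}.$$
Then $d$ is bounded, nondecreasing and at least $s$. Eliminating $u''$ gives $(T+d)x=g_1+g_2$, where
$$g_1=f'-Y_{12}Rf'',\qquad(g_2)_j=(Y_{12}RY_{21}u')_j-(\pi_{j-1}-\pi_j)u'_{j-1}.$$
The total variation of π on this path is at most ε. Hence
$$\|g_1\|_2\le(1+2\epsilon)\|f\|_2,\qquad\|g_2\|_1\le6\epsilon\|x\|_\infty.$$

Lemma 4.5 first gives
$$\|x\|_\infty\le Ch^{1/2}\|f\|_2+C\epsilon\|x\|_\infty.$$
For small ε the last term can be absorbed. The same lemma then gives
$$\|x\|_2\le\big((1+2\epsilon)\Lambda_\alpha/s+C\epsilon h^\alpha\big)\|f\|_2.$$
Also $sh^\alpha\le1+s_1$, and
$$\|u\|_2\le\frac{1+2\epsilon}{1-\epsilon}\|x\|_2+\epsilon\|f\|_2.$$
Therefore $s\|u\|_2\le(\Lambda_\alpha+O(\epsilon))\|f\|_2$, uniformly in the tree and in $s\le s_1$. This proves (4.14).

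For $s_0\in(0,1)$, replace $a$ by $a+s_0$ and γ by $\gamma+s_0$. By (4.14), Lemma 4.3 applies with
$$\delta=1/\Lambda,\qquad r=s_0/\Lambda,\qquad\ell=\gamma+1.$$
The zero $\zeta\in(0,1)$ is determined by $(1-\zeta)^\alpha=s_0\zeta$, so $\zeta\ge1-s_0^p$.

Let η be the sum of the resulting kernels over all $n$ and all rational values of $s_0$ and of the accuracy parameter in Lemma 4.3. For large κ, choose a rational $s_0\in(\Lambda\ell/\kappa,2\Lambda\ell/\kappa)$. Lemma 2.2 gives
$$\mathcal E_n(\eta,\kappa)\ge\zeta^{2n}\ge\big(1-2(2\Lambda\ell/\kappa)^p\big)^n.$$
The last assertion follows because $\Lambda_\alpha\to1$ as $\alpha\to1$. □

**Corollary 4.7.** *For the kernel of Theorem 4.6 there is $c>0$ with the following property. For every $n\ge1$ and every method starting at 0, some 1-Lipschitz η-monotone mapping $F$, with a unique zero $u^*\ne0$, satisfies*
$$\big(\mathbb E\|Fu_n\|^2\big)^{1/2}\ge c\,n^{-1/p}\|u^*\|.$$
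*Hence the exponent $1/2$ in Theorem 4.2 cannot be replaced by a larger exponent valid for all kernels.*

*Proof.* Take $\kappa=C'n^{1/p}$, with $C'$ so large that $\mathcal E_n(\eta,\kappa)\ge1/2$ for all $n$. For $\ell=1$, Lemma 2.1 gives $\|F0\|\ge\|u^*\|/\kappa$, which proves the inequality. In this case the quantity $D$ of Theorem 4.2 is at most $2\|u^*\|$. Finally, $p$ may be taken arbitrarily close to 2. □

**Remark 4.8.** If $\eta(u,v)=g(u)-g(v)$ and $M=0$, the substitution $x=g(u)$ gives a strongly monotone equation with condition number at most $\kappa\tau/\delta$. The exponent 1 is then attainable by [13]. Theorem 4.6 shows that this conclusion depends on the difference structure of η and does not follow from any bound $\tau/\delta\le\Lambda$ with $\Lambda>1$.

We have not determined the exact exponent for a prescribed finite ratio τ/δ. In particular, we do not know whether one fixed kernel can force the exponent 2 itself.
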